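# Performativity Reveals Selective Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who sees labels only for accepted applicants cannot evaluate its loss on the rest of the population, and the existing guarantee for retraining in this setting reaches only a neighborhood of the performatively stable model. We show that the population's reaction to deployed models can supply the missing labels. Suppose each class moves its features by a known continuous injective map, and the population is otherwise arbitrary. For every set of threshold models, we prove a dichotomy. Either some all-positive and all-negative populations are indistinguishable, or one selectively labeled observation can be converted into one fully labeled, unbiased sample with a bounded signed weight. The best weight bound is the reciprocal of an explicit constant, the *performative overlap*. For smooth responses and models with more parameters than features, the second case is generic, even on arbitrarily small open sets of models that accept nobody. Under the usual contraction condition, retraining then converges to the exact stable model at the full-label rate $O(1/t)$. For logistic regression with unknown class-dependent shifts, we show that the minimax cumulative squared error over $n$ applicants has order $\min\{n,\sqrt n/\kappa\}$, where $\kappa$ measures how differently the classes respond.

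## 1 Introduction

A published lending or admission rule changes the applications it receives. Perdomo et al. [19] describe this by letting each model $\phi$ induce a distribution $D(\phi)$ over features and labels. The risk of a model $\theta$ on that distribution is

$$J(\phi,\theta)=\mathbb E_{D(\phi)}[\ell(X,Y,\theta)].$$

When the reaction is weak relative to the curvature of the loss, retraining converges to a stable model $\theta^{PS}$, which minimizes $J(\theta^{PS},\cdot)$.

Valdrighi, Valera and Raimundo [23] point out that this result needs labels that a lender never sees. They show that retraining on accepted applicants can fail badly. Their Robust RRM replaces each missing label probability by an interval and approaches a neighborhood of $\theta^{PS}$ whose radius depends on the interval widths. The intervals remain wide far from the accepted region. This leaves a basic question: **when can threshold models reach the stable point itself, if part of the population is never accepted?**

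We answer it for the push-forward model of performative classification [5], using the features of rejected applicants. A positive and a negative applicant who look the same under one model may look different under a nearby one. Individuals are not tracked across deployments, but this difference still leaves a trace in the unlabeled distribution.

This paper makes four contributions:

- *A Dichotomy for Selective Labels*: One constant $\lambda(S)$ decides what a set of models $S$ reveals. If it is zero, even the base rate is unidentified. Otherwise, fully labeled samples can be simulated without bias, and the infimum of the possible weight bounds is exactly $1/\lambda(S)$ (Theo. 4.3).
- *Generic Identification*: For smooth responses and more parameters than features, almost every affine perturbation gives $\lambda(S)>0$ on all open sets $S$ (Theo. 4.5).
- *Exact Convergence*: Deploying only threshold models near the current iterate then suffices to reach $\theta^{PS}$ with mean squared error $O(1/t)$. The label probabilities need not be smooth or well specified (Theo. 4.7).
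- *Unknown Responses*: For unknown class-dependent shifts, we give a retraining procedure based on moments and convex optimization, with a matching lower bound on its cumulative error (Theo. 4.9).

### 1.1 Related Work

**Performative Prediction.** Stochastic retraining converges at rate $O(1/t)$ under contraction [16], and no-regret algorithms find stable mixtures for arbitrary distribution maps [8]. Both results use all labels. Our response model is that of Cyffers et al. [5], who study it with full labels. Label-dependent responses also appear in strategic classification [7]. That costly reactions convey hidden quality is the idea behind signaling [21], and Bechavod et al. [1] show that gaming helps to identify a regression model when outcomes are observed.

**Selective Labels.** Missing labels are commonly handled through variation among decision-makers [14], stochastic acceptance [12], or an overlap assumption [15]. Strategic apple tasting [11] extrapolates through a linear outcome model. The closest work is [23]. It assumes partial knowledge of the label probabilities, whereas we assume structure in the responses, so neither set of assumptions contains the other.

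**Mixtures and Missing Data.** An applicant's response acts as an unobserved version of the instrument in [6]. Kitamura and Laage [13] identify nonparametric mixtures whose components shift differently with a covariate, which is the phenomenon in our introductory example. Bordes et al. [3] invert a two-component shift operator. To our knowledge, the dichotomy for general responses and its exact constant are new. Our proofs use the minimax view of weak learning [10], unbiased correction of noisy labels [17], and Monte Carlo matrix inversion [9]. The dichotomy was suggested by the flow characterization of non-amenability [2].

## 2 Preliminaries

Features lie in $\mathbb R^d$, labels in $\{0,1\}$, and models in a compact convex set $\Theta\subset\mathbb R^k$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma$ for the logistic function, and $\alpha_\theta(x)$ for the probability of $Y=1$ given $X=x$ under $D(\theta)$. The norm $\|g\|_{BL}$ is the supremum of $|g|$ plus its Lipschitz constant.

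**Stable Solutions.** Repeated risk minimization (RRM) iterates $G(\phi):=\arg\min_{\theta\in\Theta}J(\phi,\theta)$. The stable models are the fixed points of $G$.

**Assumption 2.1.** The loss is $\gamma$-strongly convex in $\theta$, and $\nabla_\theta\ell$ is $\beta$-Lipschitz in $(x,y)$ and in $\theta$. The distribution map satisfies $\mathcal W_1(D(\theta),D(\phi))\le\epsilon\|\theta-\phi\|$, and $\eta:=\epsilon\beta/\gamma<1$.

**Theorem 2.2** (Theo. 3.5 of [19]). *Under AS. 2.1, $G$ is an $\eta$-contraction and has a unique fixed point $\theta^{PS}$.*

## 3 Selective Labels with Label-Dependent Responses

An applicant has a *type* $z=(u,y)$ in $\mathcal Z:=\mathcal U\times\{0,1\}$, where $\mathcal U\subset\mathbb R^d$ is a compact set of baseline features. A *population* is any probability measure $P$ on $\mathcal Z$. It is unknown to the decision-maker.

**Assumption 3.1** (Push-forward responses). For each $\theta$ and $y$ there is a known continuous injective map $T^y_\theta:\mathcal U\to\mathbb R^d$. Type $z=(u,y)$ presents the features $x_\theta(z):=T^y_\theta(u)$, and $D(\theta)$ is the law of $(x_\theta(Z),Y)$ for $Z=(U,Y)\sim P$.

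Each model has a continuous score $f_\theta$, and $\tau$ is a fixed threshold. The protocol is that of [23], except that we reject ties.

> **for** $t=1,2,\dots$
> 1. The decision-maker chooses a model $\phi_t$.
> 2. A fresh applicant $Z\sim P$ presents $X=x_{\phi_t}(Z)$.
> 3. The decision is $O=\mathbf 1\{f_{\phi_t}(X)>\tau\}$.
> 4. The decision-maker records $(X,O,OY)$.

An *algorithm on* a nonempty set $S\subseteq\Theta$ chooses each $\phi_t\in S$ using past records and its own randomness. A simple example shows why the responses matter.

**Proposition 3.2.** *Let $d=k=1$ and $S=\{0,r\}$ with $r>0$, and suppose both models reject everyone. If $X=U+\theta$, the records do not depend on the labels. If $X=U+Y\theta$, the two feature distributions determine $P$.*

*Proof.* The first claim is immediate. For the second, let $F_\theta$ be the distribution function of $X$ under $\theta$. The negative applicants cancel in the difference

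$$F_0(x)-F_r(x)=P(Y=1,\ x-r<U\le x).$$

Summing over $x,x-r,x-2r,\dots$ gives $P(Y=1,U\le x)$. Subtracting this from $F_0(x)$ gives the other class. ∎

For nonlinear responses in several dimensions, one might expect such an inversion to be possible but statistically ill-posed. We next show that this cannot happen when every population is identified.

## 4 Recovering Labels from Responses

The remaining proofs are in Appendix A. We begin with the quantity that governs the problem.

**Definition 4.1** (Performative overlap). For $S\subseteq\Theta$,

$$\lambda(S):=\inf_P\ \sup_{\theta\in S}\ \mathbb E_{D(\theta)}\big[\,O+(1-O)\,|2\alpha_\theta(X)-1|\,\big],$$

where $D(\theta)$ and $\alpha_\theta$ are induced by $P$.

An accepted applicant counts fully. A rejected applicant counts to the extent that the features determine the label. If both classes respond identically, taking $Y$ to be an independent fair coin gives $\lambda(S)=\inf_P\sup_{\theta\in S}\mathbb E_{D(\theta)}[O]$, an ordinary overlap constant. In general, $\lambda(S)$ can be positive when nobody is accepted.

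**Definition 4.2** (Unbiased sampler). An unbiased sampler on $S$ with weight bound $B$ is a randomized procedure that does not depend on $P$. It draws a model from a finitely supported distribution on $S$, obtains the record of one applicant, and outputs a weight $W\in[-B,B]$ and a type $\hat Z=(\hat U,\hat Y)$ such that

$$\mathbb E[W g(\hat Z)]=\mathbb E_P[g(Z)]$$

for every population $P$ and every bounded measurable $g$.

**Theorem 4.3** (Dichotomy). *Under AS. 3.1, every nonempty $S\subseteq\Theta$ falls into exactly one of two cases.*

*(a) $\lambda(S)=0$. There are two populations, one with $Y=1$ almost surely and one with $Y=0$ almost surely, whose records have the same law under every algorithm on $S$.*

*(b) $\lambda(S)>0$. An unbiased sampler on $S$ exists for every weight bound $B>1/\lambda(S)$, and for no $B<1/\lambda(S)$.*

*Moreover, if $0<\lambda(S)\le1/2$, every algorithm on $S$ that estimates $\mathbb E[Y]$ from $n$ applicants has worst-case mean squared error at least $\frac1{200}\min\{1,1/(n\lambda(S))\}$.*

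In case (b), averaging $n$ samples estimates $\mathbb E_P[g]$ with mean squared error at most $B^2\|g\|_\infty^2/n$. Thus, if the base rate is identified for all populations, every bounded statistic of the fully labeled population can be estimated at the parametric rate. The quadratic dependence on $1/\lambda(S)$ is necessary for some responses (Appendix A.5).

The sampler first guesses the applicant's label and inverts the corresponding response. A minimax argument makes this guess more often right than wrong for *every* type. A short random walk with alternating signs then cancels the errors exactly.

We now ask how often case (b) occurs.

**Definition 4.4** (Separated responses). Responses are *smooth* if $(\theta,u)\mapsto T^y_\theta(u)$ is $C^2$ on $\mathbb R^k\times\mathbb R^d$ and each $T^y_\theta$ is a diffeomorphism of $\mathbb R^d$. Let $v^y_\theta(x)\in\mathbb R^k$ be the gradient in $\theta$ of the first coordinate of $T^y_\theta(u)$, evaluated at $u=(T^y_\theta)^{-1}(x)$. The responses are *separated at $\theta$* if $v^1_\theta(x)\ne v^0_\theta(x)$ for every $x$.

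**Theorem 4.5** (Generic identification). *Suppose the responses are smooth.*

*(a) If they are separated at an interior point $\phi_0$ of $S$, then $\lambda(S)>0$. More precisely, for each compact $K\subset\mathbb R^d$ there are $\phi_1,\dots,\phi_q\in S$ and $C<\infty$ with the following property. Write $A^y_j:=T^y_{\phi_j}\circ(T^y_{\phi_0})^{-1}$. For every bounded Lipschitz $g$ there are $h_0,\dots,h_q$ with $\|h_j\|_{BL}\le C\|g\|_{BL}$ and*

$$\sum_{j=0}^q h_j\big(A^y_j(x)\big)=y\,g(x)\qquad\text{for all }x\in K,\ y\in\{0,1\}.\tag{1}$$

*(b) Let $k\ge d+1$, and replace $T^1_\theta(u)$ by $T^1_\theta(u)+(a^\top\theta+a_0)e_1$. For Lebesgue-almost every $(a,a_0)\in\mathbb R^{k+1}$, we have $\lambda(S)>0$ simultaneously for all $S$ with nonempty interior.*

A linear score with an intercept has $k=d+1$. For such models, an arbitrarily small generic difference in how the classes move one feature identifies the joint law of all features and labels.

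To use this in retraining, fix a radius $r>0$ and a finite $r/2$-net $\mathcal N\subset\Theta$. For $\vartheta\in\mathcal N$, let $S_\vartheta:=\{\phi\in\Theta:\|\phi-\vartheta\|\le r/2\}$. Set $\lambda_r:=\min_{\vartheta\in\mathcal N}\lambda(S_\vartheta)$.

**Definition 4.6** (Signed retraining). Fix $0<\lambda<\lambda_r$ and $\theta_1\in\Theta$. At step $t$, take the net point $\vartheta$ nearest to $\theta_t$, draw $(W_t,\hat Z_t)$ from a sampler on $S_\vartheta$ with weight bound $1/\lambda$, and set

$$\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\frac{W_t}{\gamma(1-\eta)t}\,\nabla_\theta\ell\big(x_{\theta_t}(\hat Z_t),\hat Y_t,\theta_t\big)\Big).$$

Here $\Pi_\Theta$ is Euclidean projection, and the gradient is taken in the last argument.

**Theorem 4.7** (Exact convergence). *Suppose AS. 2.1 and AS. 3.1 hold, $\lambda_r>0$, and $\|\nabla_\theta\ell(x_\theta(z),y,\theta)\|\le M$ for all $z=(u,y)$ and $\theta$. Signed retraining deploys only threshold models within distance $r$ of its current iterate, and*

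$$\mathbb E\|\theta_{t+1}-\theta^{PS}\|^2\le\frac{M^2}{\lambda^2\gamma^2(1-\eta)^2\,t}.$$

Selective labels therefore cost a constant factor, and the contraction condition is unchanged. If $\Theta$ has nonempty interior, the generic responses of Theo. 4.5(b) have $\lambda_r>0$ for every $r>0$.

For large $r$, the condition $\lambda_r>0$ becomes $\lambda(\Theta)>0$, which cannot be dropped. Consider logistic regression with an intercept and the two populations of Theo. 4.3(a). Their feature distributions agree, so their risk gradients differ by exactly one in the intercept coordinate. No interior model is stable for both, and no algorithm can tell them apart.

### 4.1 Learning Unknown Responses

The sampler needs the response maps. When the responses are shifts, accepted applicants suffice to learn them.

Let $\bar x=(x,1)$, $f_\theta(x)=\theta^\top\bar x$, $\tau=0$, and

$$\ell(x,y,\theta)=\log(1+e^{\theta^\top\bar x})-y\,\theta^\top\bar x+\tfrac\gamma2\|\theta\|^2 .$$

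The deployable models are those within distance $r_0>0$ of $\Theta\subset\mathbb R^{d+1}$.

**Assumption 4.8** (Unknown shifts). There are known constants $\epsilon,\Delta,p_0>0$, $\eta\in[1/2,1)$ and $\kappa\in(0,1]$ such that:

1. Under every deployable model, $X=U+m_Y(\theta)$ and $\|X\|\le1$. The population and the $\epsilon$-Lipschitz functions $m_0,m_1$ are unknown.
2. $G$ is an $\eta$-contraction on $\Theta$.
3. For every $\theta\in\Theta$ and $y$, the event $\{Y=y,\ f_\theta(X)\ge\Delta\}$ has probability at least $p_0$ under $D(\theta)$.
4. With $b=m_1-m_0$, we have $\max_i\|b(\theta+re_i)-b(\theta)\|\ge\kappa r$ for all $\theta\in\Theta$ and $0<r\le r_0$.

For example, suppose applicants maximize their score minus a cost $\frac12(x-u)^\top\Sigma_y^{-1}(x-u)$, with $\Sigma_y$ positive definite. Then $m_y(\theta)=\Sigma_y\theta_{1:d}$, and condition 4 holds for some $\kappa$ whenever $\Sigma_0\ne\Sigma_1$.

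We charge the decision-maker for every model it deploys, including probes:

$$\mathrm{Cost}_n:=\sum_{t=1}^n\mathbb E\|\phi_t-\theta^{PS}\|^2 .$$

**Theorem 4.9** (Minimax cost with unknown responses).

*(a) Under AS. 4.8, a deterministic algorithm achieves, for all $t$ and $n$,*

$$\mathbb E\|\phi_t-\theta^{PS}\|^2\le\frac{C}{\kappa\sqrt t},\qquad \mathrm{Cost}_n\le C\min\Big\{n,\frac{\sqrt n}{\kappa}\Big\},$$

*where $C$ depends only on $d,\Theta,\gamma,\epsilon,\eta,\Delta,p_0,r_0$.*

*(b) There is one choice of these eight quantities such that, for all $\kappa\in(0,1]$ and all $n$, every algorithm has*

$$\mathrm{Cost}_n\ge\frac1{30000}\min\Big\{n,\frac{\sqrt n}{\kappa}\Big\}$$

*on some instance satisfying AS. 4.8. This holds even if the algorithm is randomized and knows $m_0,m_1$.*

Here the deployed models themselves converge to $\theta^{PS}$. The cost decreases as the classes respond more differently, and it is linear in $n$ when that difference is of order $n^{-1/2}$ or smaller.

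## 5 Discussion

**Performative Optimality.** Valdrighi et al. [23] ask about the cost of the deployments needed to minimize $J(\theta,\theta)$. Under AS. 3.1, any one set with positive overlap suffices, for instance a small ball around the incumbent model.

**Corollary 5.1.** *Suppose AS. 3.1 holds, $0<\lambda<\lambda(S)$, and $\ell(x_\theta(z),y,\theta)$ is bounded and Lipschitz in $\theta$, uniformly in $z$. An algorithm on $S$ can use $n$ applicants to output $\hat\theta$ with*

$$\mathbb E J(\hat\theta,\hat\theta)-\min_{\theta\in\Theta}J(\theta,\theta)\le \frac{C}{\lambda\sqrt n},$$

*where $C$ depends only on $\Theta$ and the two bounds on the loss.*

**Misspecified Responses.** Identity (1) tolerates errors in the response model. Let $(X,Y)\sim D(\phi_0)$ with $X\in K$. Suppose the true feature distribution under each $\phi_j$ is only within $\mathcal W_1$-distance $\zeta$ of the law of $A^Y_j(X)$. Since each $h_j$ is Lipschitz, $\sum_j\mathbb E_{D(\phi_j)}[h_j(X)]$ is within $qC\zeta\|g\|_{BL}$ of $\mathbb E_{D(\phi_0)}[Yg(X)]$.

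**Limitations.** Some restriction on the responses is necessary, since otherwise never-accepted applicants can be relabeled without changing any record. Our dichotomy uses binary labels, injective responses, and labels that deployment does not alter. It concerns identification of all populations, so a particular population may be identified even when $\lambda(S)=0$. Genericity gives no lower bound on $\lambda(S)$, and we do not give an efficient way to construct the general sampler. For unknown responses, we prove exact convergence only under AS. 4.8.

## 6 Conclusion

In the push-forward model, one constant determines whether threshold decisions hide the labels of rejected applicants. When it is positive, selectively labeled data can simulate fully labeled data with bounded weights, and retraining reaches the exact stable point. For unknown shifts, the cost of reaching that point is inversely proportional to the difference between the two classes' responses.

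## A Proofs

We use three standard facts.

**(F1) Minimax** [20]. For a separately continuous bilinear function on a product of two convex sets, one of them compact, the infimum and supremum can be exchanged.

**(F2) Two-point bound** [22, Ch. 2]. Let $Q_0,Q_1$ be the laws of an algorithm's transcript on two instances. If $L_0,L_1\ge0$ and $L_0+L_1\ge L$ pointwise, then

$$\mathbb E_{Q_0}L_0+\mathbb E_{Q_1}L_1\ge L\Big(1-\sqrt{\mathrm{KL}(Q_0\|Q_1)/2}\Big).$$

By the chain rule, this divergence is the $Q_0$-expected sum of the per-record divergences. Each is at most the corresponding $\chi^2$ divergence.

**(F3) Uniform convergence.** Let the functions $g_\vartheta$ be uniformly bounded and uniformly Lipschitz in a parameter $\vartheta$ from a compact Euclidean set. Their empirical means over $n$ i.i.d. samples satisfy $\mathbb E\sup_\vartheta|\hat{\mathbb E}g_\vartheta-\mathbb Eg_\vartheta|^2\le C/n$. The mean of the supremum is bounded in [24, Ex. 19.7 and Cor. 19.35], and its variance by the Efron–Stein inequality.

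### A.1 Proof of Theo. 4.3

For $z=(u,y)$, put $s(z)=2y-1$ and

$$\omega_\theta(z):=\big(x_\theta(z),\ y\,(f_\theta(x_\theta(z))-\tau)_+\big)\in\mathbb R^{d+1}.$$

This vector carries the same information as the record $(X,O,OY)$. It is continuous in $z$ and injective on each class.

Let $\Lambda_\theta(P)$ be the expectation in Def. 4.1. The conditional mean $\mathbb E_P[s\mid\omega_\theta]$ equals $s$ for accepted applicants and $2\alpha_\theta(X)-1$ for rejected ones. Hence

$$\Lambda_\theta(P)=\mathbb E_P\big|\mathbb E_P[s\mid\omega_\theta]\big|=\sup_\psi\mathbb E_P[s\,\psi(\omega_\theta)],\tag{2}$$

where $\psi$ ranges over continuous functions from $\mathbb R^{d+1}$ to $[-1,1]$. The last equality is the dual formula for the total variation norm.

By (2), $\sup_{\theta\in S}\Lambda_\theta$ is lower semicontinuous on the weakly compact set of populations. So the infimum in Def. 4.1 is attained, at some $P^\circ$.

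**Case (a).** If $\lambda(S)=0$, then $\mathbb E_{P^\circ}[s\mid\omega_\theta]=0$ for every $\theta\in S$. Under $P^\circ$, the label is thus a fair coin independent of $\omega_\theta$. The populations $P^\circ(\cdot\mid Y=1)$ and $P^\circ(\cdot\mid Y=0)$ give the same law of $\omega_\theta$ for every $\theta\in S$. By induction on $t$, they give the same transcript law under every algorithm.

**Case (b), step 1: a weak guess for every type.** Fix $0<\lambda<\lambda(S)$. Let $\mathcal C\subset C(\mathcal Z)$ be the convex hull of the functions $s\cdot(\psi\circ\omega_\theta)$, with $\theta\in S$ and $\psi$ as in (2). By (F1) and (2),

$$\sup_{v\in\mathcal C}\min_z v(z)=\sup_{v\in\mathcal C}\min_P\mathbb E_Pv=\min_P\sup_{v\in\mathcal C}\mathbb E_Pv=\lambda(S).$$

So there are finitely many models $\phi_j\in S$, probabilities $\nu_j$, and functions $\psi_j$ such that, writing $\omega_j=\omega_{\phi_j}$,

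$$s(z)\sum_j\nu_j\,\psi_j(\omega_j(z))\ge\lambda\qquad\text{for all }z\in\mathcal Z.\tag{3}$$

**Step 2: decoding.** Draw $j\sim\nu$, deploy $\phi_j$, and observe $\omega$. Guess the label $\mathbf 1\{\psi_j(\omega)>0\}$. By injectivity, at most one type with this label produces $\omega$ under $\phi_j$. If there is one, return it with probability $|\psi_j(\omega)|$. In all other cases, return nothing. This rule is measurable, because a continuous injection on a compact set has a continuous inverse on its image.

If the true type is $z$, the rule returns $z$ with probability

$$p_+(z)=\sum_j\nu_j\big(s(z)\psi_j(\omega_j(z))\big)_+ .$$

It returns a type of the opposite label according to a known sub-probability kernel $N(z,\cdot)$, whose total mass $p_-(z)$ satisfies

$$p_-(z)\le\sum_j\nu_j\big(-s(z)\psi_j(\omega_j(z))\big)_+ .$$

By (3), $p_+(z)-p_-(z)\ge\lambda$ for all $z$.

**Step 3: cancelling the errors.** If nothing was returned, output $W=0$ and any type. Otherwise, simulate a walk starting at the returned type. At state $z$, the walk stops with probability $1-p_-(z)/p_+(z)$. If it does not stop, it moves according to $N(z,\cdot)/p_-(z)$. This requires no further data.

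Each stopping probability is at least $\lambda$, so the number of moves $L$ has mean at most $1/\lambda$. Output the final state $\hat Z$ and

$$W=\frac{(-1)^L}{p_+(\hat Z)-p_-(\hat Z)},\qquad\text{so that }|W|\le\frac1\lambda .$$

Fix a bounded measurable $g$, and let $\Phi(z)$ be the mean of $Wg(\hat Z)$ when the walk starts at $z$. Conditioning on the first step gives

$$\Phi(z)=\frac{g(z)}{p_+(z)}-\frac1{p_+(z)}\int\Phi(z')\,N(z,dz').$$

For an applicant of true type $z$, Step 2 therefore yields

$$\mathbb E[Wg(\hat Z)\mid Z=z]=p_+(z)\Phi(z)+\int\Phi(z')\,N(z,dz')=g(z).$$

Integrating over $P$ shows that this is an unbiased sampler with weight bound $1/\lambda$.

**Step 4: optimality of the weight bound.** Take any unbiased sampler with bound $B$, which draws model $\phi_j$ with probability $\nu_j$. Let $\tilde\psi_j(\omega)\in[-B,B]$ be its mean value of $Ws(\hat Z)$ given $j$ and the record $\omega$. Unbiasedness for point masses gives $\sum_j\nu_j\tilde\psi_j(\omega_j(z))=s(z)$ for every $z$. Multiply by $s(z)$ and integrate under $P^\circ$. By the first equality in (2),

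$$1\le B\sum_j\nu_j\Lambda_{\phi_j}(P^\circ)\le B\lambda(S).$$

**The statistical lower bound.** Let $\bar s=\mathbb E_{P^\circ}s$. By (2), $|\bar s|\le\lambda(S)\le1/2$. Define

$$dP'=\big(1+\rho(s-\bar s)\big)\,dP^\circ,\qquad\rho=\tfrac12\min\{1,(n\lambda(S))^{-1/2}\}.$$

This is a population, and its base rate exceeds that of $P^\circ$ by $\delta=\rho(1-\bar s^2)/2\ge3\rho/8$.

Under $\theta\in S$, the likelihood ratio of a record is $1+\rho(\mathbb E_{P^\circ}[s\mid\omega_\theta]-\bar s)$. The $\chi^2$ divergence is thus

$$\rho^2\,\mathrm{Var}\big(\mathbb E_{P^\circ}[s\mid\omega_\theta]\big)\le\rho^2\Lambda_\theta(P^\circ)\le\rho^2\lambda(S).$$

The transcript divergence is at most $1/4$. The two squared errors of any estimate sum to at least $\delta^2/2$. By (F2), one of the two risks is at least

$$\frac{\delta^2}{4}\big(1-8^{-1/2}\big)\ge\frac1{200}\min\Big\{1,\frac1{n\lambda(S)}\Big\}.\qquad∎$$

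### A.2 Proof of Theo. 4.5

**(a)** Put $A^y_\phi=T^y_\phi\circ(T^y_{\phi_0})^{-1}$ and $R_\phi=(A^0_\phi)^{-1}\circ A^1_\phi$. These maps are jointly $C^2$ in $(\phi,x)$ by the inverse function theorem, and they equal the identity at $\phi_0$. Differentiating $A^0_\phi(R_\phi(x))=A^1_\phi(x)$ at $\phi_0$ gives

$$\nabla_\phi[R_\phi(x)]_1\big|_{\phi=\phi_0}=v^1_{\phi_0}(x)-v^0_{\phi_0}(x)\ne0.$$

Since $\phi_0$ is interior to $S$, each $x$ has some $\phi\in S$ with $[R_\phi(x)]_1>x_1$. By compactness, there are $\delta>0$, models $\phi_1,\dots,\phi_q\in S$, and bounded open sets $V_j$ covering $K$ such that

$$[R_j(x)]_1\ge x_1+\delta\quad\text{for }x\in V_j,\qquad\text{where }R_j:=R_{\phi_j}.$$

Choose smooth functions $\pi_j$, compactly supported in $V_j$, that sum to one on $K$. Define

$$Qg:=\sum_{j=1}^q(\pi_jg)\circ R_j^{-1}.$$

Each summand is a bounded operator for $\|\cdot\|_{BL}$, because $\pi_j$ has compact support and $R_j$ is a diffeomorphism.

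If $Q^ig(x)\ne0$, there is a chain $x^{(0)},\dots,x^{(i)}=x$ whose first $i$ points lie in $\bigcup_jV_j$ and whose first coordinate increases by at least $\delta$ at each step. That union is bounded, so $Q^L=0$ for some finite $L$. Set

$$\bar g=\sum_{i<L}Q^ig,\qquad\chi_j=(\pi_j\bar g)\circ R_j^{-1},\qquad h_j=\chi_j\circ(A^0_j)^{-1}\ \ (j\ge1),\qquad h_0=-\sum_{j=1}^q\chi_j .$$

Each $\chi_j$ is supported in a fixed compact set, so $\|h_j\|_{BL}\le C\|g\|_{BL}$.

For $y=0$, the left side of (1) is $h_0(x)+\sum_j\chi_j(x)=0$. For $y=1$ and $x\in K$, it is

$$\sum_{j=1}^q\big[\chi_j(R_j(x))-\chi_j(x)\big]=\bar g(x)-Q\bar g(x)=g(x).$$

This proves (1). Taking $g=1$ and $K=x_{\phi_0}(\mathcal Z)$ shows that the feature distributions determine $\mathbb E[Y]$. This excludes case (a) of Theo. 4.3, so $\lambda(S)>0$.

**(b)** The perturbed responses are smooth. Fix $\theta$ and put $t=a^\top\theta+a_0$. The perturbation replaces $v^1_\theta(x)$ by $v^1_\theta(x-te_1)+a$. Separation at $\theta$ therefore fails exactly when $(a,t)$ lies in the image of

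$$(x,t)\longmapsto\big(v^0_\theta(x)-v^1_\theta(x-te_1),\ t\big).$$

This is a $C^1$ map from $\mathbb R^{d+1}$ to $\mathbb R^{k+1}$ with $k>d$, so its image is a null set. The change of variables $(a,a_0)\mapsto(a,t)$ is linear and invertible. Hence separation at $\theta$ holds for almost every $(a,a_0)$.

For almost every $(a,a_0)$, it then holds at all rational $\theta$ simultaneously. Every set with nonempty interior has a rational interior point, and part (a) applies. ∎

### A.3 Proof of Theo. 4.7 and Cor. 5.1

The deployed model and $\theta_t$ are both within $r/2$ of the chosen net point, which proves the first claim. For the rate, we follow the stochastic gradient argument of [16].

Write $F(\phi,\theta)=\nabla_\theta J(\phi,\theta)$, $\theta^*=\theta^{PS}$ and $w=\theta-\theta^*$. Then

$$\langle F(\theta,\theta),w\rangle=\langle F(\theta,\theta)-F(\theta,\theta^*),w\rangle+\langle F(\theta,\theta^*)-F(\theta^*,\theta^*),w\rangle+\langle F(\theta^*,\theta^*),w\rangle .$$

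The first term is at least $\gamma\|w\|^2$ by strong convexity. The second is at least $-\epsilon\beta\|w\|^2$ by smoothness and sensitivity. The third is nonnegative by stability. The sum is at least $\gamma(1-\eta)\|w\|^2$.

Given the past, the weighted gradient in Def. 4.6 has mean $F(\theta_t,\theta_t)$ and norm at most $M/\lambda$. Put $E_t=\mathbb E\|\theta_t-\theta^*\|^2$ and $V=M^2/(\lambda\gamma(1-\eta))^2$. Since projection is nonexpansive,

$$E_{t+1}\le(1-2/t)E_t+V/t^2 .$$

For $t=1$ this gives $E_2\le V$. For $t\ge2$, induction gives

$$E_{t+1}\le V\Big(\frac{t-2}{t(t-1)}+\frac1{t^2}\Big)\le\frac Vt .$$

For Cor. 5.1, call a sampler on $S$ with weight bound $1/\lambda$ a total of $n$ times. Let $\hat\theta$ minimize

$$\frac1n\sum_{i=1}^nW_i\,\ell\big(x_\theta(\hat Z_i),\hat Y_i,\theta\big)$$

over $\Theta$. Each summand has mean $J(\theta,\theta)$. Applying (F3) to the summands multiplied by $\lambda$ bounds the expected uniform error by $C/(\lambda\sqrt n)$. The excess risk is at most twice the uniform error. ∎

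### A.4 Proof of Theo. 4.9(a)

Constants $C$ may change between lines and depend only on the quantities listed in the theorem. Decrease $r_0$ if necessary so that

$$r_0\le\min\{1,\Delta/4\},\qquad\epsilon r_0\le1/2,\qquad\epsilon r_0\max_{\theta\in\Theta}\|\theta\|\le\Delta/4 .$$

**Lemma A.1.** *Let $\theta\in\Theta$ and $0<r\le r_0$. From $n$ applicants under each of $\theta,\theta+re_1,\dots,\theta+re_{d+1}$, one can compute $\hat G\in\Theta$ with*

$$\mathbb E\|\hat G-G(\theta)\|^2\le \frac{C}{\kappa^2r^2n}.$$

*Proof.* The risk $J(\theta,\cdot)$ depends on labels only through $\mu:=\mathbb E_{D(\theta)}[Y\bar X]$, as observed in [18]. We estimate the shifts from accepted applicants and then recover $\mu$ from unlabeled moments.

**Step 1: the shifts.** Fix a probe $\theta'=\theta+re_i$. Put

$$\delta_y=\big(m_y(\theta')-m_y(\theta),\,0\big)\in\mathbb R^{d+1},\qquad t_y=\theta^\top\delta_y .$$

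Then $\|\delta_y\|\le1/2$ and $|t_y|\le\Delta/4$. To compute expectations, we may couple the features under $\theta$ and $\theta'$ by $\bar X'=\bar X+\delta_Y$. For $|t|\le\Delta/4$, define

$$H_y(t)=\mathbb E\big[\mathbf 1\{Y=y\}(\theta^\top\bar X+t-\Delta/2)_+\,\bar X\big],$$

$$H'_y=\mathbb E\big[\mathbf 1\{Y=y\}(\theta^\top\bar X'-\Delta/2)_+\,\bar X'\big].$$

The first integrand vanishes unless $f_\theta(X)>\Delta/4$. The second vanishes unless $f_{\theta'}(X')>\Delta/2-r>0$. Both can therefore be computed from the records.

Let $h_y(t)$ and $h'_y$ be the last coordinates of these vectors. The coupling gives

$$h'_y=h_y(t_y),\qquad H'_y=H_y(t_y)+h'_y\,\delta_y .\tag{4}$$

By condition 3, $h_y\ge p_0\Delta/4$, and $h_y(t)-h_y(t')\ge p_0(t-t')$ whenever $t\ge t'$. Also, $H_y$ is $\sqrt2$-Lipschitz.

Hats will denote empirical versions. Let $\xi$ be the largest empirical error, over all probes and both labels, among:

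- $H_y(t)$ for $|t|\le\Delta/4$, and $H'_y$;
- the matrices $\mathbb E[\bar X\bar X^\top]$ under the $d+2$ models;
- $\mathbb E_{D(\theta)}[\sigma(\vartheta^\top\bar X)\bar X]$ for $\vartheta\in\Theta$.

By (F3), $\mathbb E\xi^2\le C/n$.

Let $\hat t_y$ minimize $|\hat h_y(t)-\hat h'_y|$ over $|t|\le\Delta/4$. By (4), the minimum is at most $2\xi$. Hence $|h_y(\hat t_y)-h_y(t_y)|\le4\xi$, and so $|\hat t_y-t_y|\le4\xi/p_0$.

Let $\hat\delta_y$ be the projection of

$$\frac{\hat H'_y-\hat H_y(\hat t_y)}{\max\{\hat h'_y,\ p_0\Delta/4\}}$$

onto the ball of radius $1/2$. The numerator is within $C\xi$ of $h'_y\delta_y$. The denominator is within $\xi$ of $h'_y$ and is at least $p_0\Delta/4$. Thus $\|\hat\delta_y-\delta_y\|\le C\xi$.

**Step 2: the label moment.** For probe $i$, let $b_i=\delta_1-\delta_0$. Since $\bar X'-\delta_0=\bar X+Yb_i$ and $Y^2=Y$,

$$\Gamma_i:=\mathbb E\big[(\bar X'-\delta_0)(\bar X'-\delta_0)^\top\big]-\mathbb E[\bar X\bar X^\top]=\mathcal L_{b_i}(\mu),$$

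where $\mathcal L_b$ is the linear map

$$\mathcal L_b(v):=vb^\top+bv^\top+v_{d+1}\,bb^\top .$$

Put $w=v+v_{d+1}b/2$. Then $\mathcal L_b(v)=wb^\top+bw^\top$, whose squared norm is $2\|w\|^2\|b\|^2+2(w^\top b)^2$. If $\|b\|\le1$, then $\|w\|\ge\|v\|/2$. Condition 4 therefore gives

$$\max_i\|\mathcal L_{b_i}(v)\|\ge\kappa r\|v\|/2\qquad\text{for all }v.\tag{5}$$

Form $\hat b_i$ and $\hat\Gamma_i$ from the estimated shifts and the empirical moments. Their errors are at most $C\xi$, noting that $\mathbb E[\bar X\bar X^\top]$ includes the first moments. Let $\hat\mu$ minimize $\max_i\|\hat\Gamma_i-\mathcal L_{\hat b_i}(v)\|$ over $\|v\|\le2$.

On this ball, the objective is within $C\xi$ of $\max_i\|\mathcal L_{b_i}(\mu-v)\|$, which vanishes at $v=\mu$. By (5), $\|\hat\mu-\mu\|\le C\xi/(\kappa r)$.

**Step 3: retraining.** Let $\hat G$ minimize

$$\hat{\mathbb E}_{D(\theta)}\log(1+e^{\vartheta^\top\bar X})-\vartheta^\top\hat\mu+\tfrac\gamma2\|\vartheta\|^2$$

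over $\vartheta\in\Theta$. Its gradient is uniformly within $\xi+\|\hat\mu-\mu\|$ of the gradient of $J(\theta,\cdot)$. Adding the two first-order optimality conditions and using strong convexity gives

$$\|\hat G-G(\theta)\|\le\frac{\xi+\|\hat\mu-\mu\|}{\gamma}\le\frac{C\xi}{\kappa r},$$

since $\kappa r\le1$. Squaring and taking expectations proves the lemma. ∎

**The algorithm.** Start at any $\theta_1\in\Theta$. In round $j$, apply Lemma A.1 at $\theta_j$ with

$$n_j=\lceil\eta^{-j}\rceil,\qquad r_j=\min\{r_0,\varrho_j\},\qquad\text{where }\varrho_j=\kappa^{-1/2}\eta^{j/4},$$

and set $\theta_{j+1}=\hat G$.

If $r_j=\varrho_j$, the root mean squared error of this update is at most $C\eta^{j/2}/(\kappa\varrho_j)=C\varrho_j$. Otherwise $\varrho_j>r_0$, and the error is at most $\mathrm{diam}(\Theta)\le C\varrho_j$.

Put $\varepsilon_j=(\mathbb E\|\theta_j-\theta^{PS}\|^2)^{1/2}$. Contraction and Minkowski's inequality give $\varepsilon_{j+1}\le\eta\varepsilon_j+C\varrho_j$, so

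$$\frac{\varepsilon_{j+1}}{\varrho_{j+1}}\le\eta^{3/4}\,\frac{\varepsilon_j}{\varrho_j}+C .$$

Since $\kappa\le1$, we have $\varepsilon_1\le C\varrho_1$. Hence $\varepsilon_j\le C\varrho_j$ for all $j$.

If applicant $t$ arrives in round $j$, then $t\le(d+2)\sum_{i\le j}n_i\le C\eta^{-j}$. Therefore

$$\mathbb E\|\phi_t-\theta^{PS}\|^2\le2\varepsilon_j^2+2r_j^2\le\frac{C\eta^{j/2}}{\kappa}\le\frac{C}{\kappa\sqrt t}.$$

The left side is also at most $(\mathrm{diam}(\Theta)+r_0)^2$. Summing over $t$ completes the proof. ∎

### A.5 Proof of Theo. 4.9(b)

As in lower bounds for dynamic pricing [4], we arrange for the stable model of one instance to be uninformative.

**The instances.** Take $d=1$, $\gamma=\epsilon=1$, $\eta=1/2$, $\Delta=0.2$, $p_0=0.1$, $r_0=0.02$ and $\Theta=\{1\}\times[-0.05,0.05]$. Write a model as $(w,c)$, and set $m_0=0$ and $m_1(w,c)=\kappa c$.

Let $\varphi(u)=(\frac12-5|u+0.3|)_+$. This function is $5$-Lipschitz, is supported on $[-0.4,-0.2]$, and has integral $1/20$. For $\rho\in[0,1/2]$, let $P_\rho$ make $U$ uniform on $[-1/2,1/2]$, with

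$$P_\rho(Y=1\mid U=u)=\tfrac12+\rho\varphi(u).$$

Conditions 1 and 4 of AS. 4.8 are immediate. Condition 3 holds because each class has mass $0.1$ on $\{U\ge0.3\}$, where the score is at least $0.2$. For condition 2, the intercept of $G(1,c)$ is the projection onto $[-0.05,0.05]$ of the root $c'$ of

$$\mathbb E\,\sigma(U+Y\kappa c+c')-\mathbb E[Y]+c'=0 .$$

This root is $\kappa/4$-Lipschitz in $c$.

The function $c\mapsto\mathbb E\,\sigma(U+(1+Y\kappa)c)-\mathbb E[Y]+c$ equals $-\rho/20$ at zero and has derivative in $[1,3/2]$. Its root $c_\rho$ thus lies in $[\rho/30,\rho/20]$, and $(1,c_\rho)\in\Theta$ is the stable model for $P_\rho$. In particular, $(1,0)$ is stable for $P_0$.

**The information in one record.** Every deployable model has $w\ge0.98$ and $|c|\le0.07$. The joint densities of $(X,Y)$ under $P_0$ and $P_\rho$ differ only for $x\in[-0.47,-0.13]$, where everyone is rejected.

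On this interval, the feature densities differ by $\rho|\varphi(x-\kappa c)-\varphi(x)|\le5\rho\kappa|c|$. The feature density under $P_\rho$ is at least $1/4$ there. So the $\chi^2$ divergence of the record under $P_0$ from the record under $P_\rho$ is at most

$$0.34\cdot4\cdot25\,\rho^2\kappa^2c^2=34\rho^2\kappa^2c^2.\tag{6}$$

The transcript divergence is therefore at most $34\rho^2\kappa^2\,\mathrm{Cost}_n(P_0)$.

**The cost.** Choose $\rho^2=\frac14\min\{1,1/(\kappa\sqrt n)\}$. If the transcript divergence exceeds $1/2$, then

$$\mathrm{Cost}_n(P_0)\ge\frac1{68\rho^2\kappa^2}\ge\frac{\sqrt n}{17\kappa}.$$

Otherwise, apply (F2) with the pointwise bound $c^2+(c-c_\rho)^2\ge c_\rho^2/2$ for each deployed intercept. This gives

$$\mathrm{Cost}_n(P_0)+\mathrm{Cost}_n(P_\rho)\ge\frac{nc_\rho^2}4\ge\frac{n\rho^2}{3600}=\frac1{14400}\min\Big\{n,\frac{\sqrt n}\kappa\Big\}.$$

In both cases, one of the two instances has the claimed cost. ∎

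**Sharpness of the exponent after Theo. 4.3.** Keep these responses and restrict deployments to $S=\{1\}\times[-r,r]$, with $0<r\le0.05$. Use the models $(1,0)$ and $(1,r)$ with equal probability, and the functions $\psi_1=-x$ and $\psi_2=x-\kappa r/2$, clipped to $[-1,1]$. The left side of (3) then equals $\kappa r/4$ for every type. By (2), $\lambda(S)\ge\kappa r/4$.

Now take $\rho^2=\min\{1/4,\,1/(68n\kappa^2r^2)\}$. By (6), the transcript divergence is at most $1/2$, while the base rates differ by $\rho/20$. By (F2), every algorithm on $S$ estimates $\mathbb E[Y]$ with worst-case mean squared error at least a universal constant times $\min\{1,1/(n\lambda(S)^2)\}$.
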